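\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}\def\Q{\mathbb Q}
\def\C{\mathscr C}\def\H{\mathscr H}\def\W{\mathscr W}\def\G{\mathscr G}
\def\PP{\mathscr P}\def\EE{\mathscr E}\def\DD{\mathbb D}
\def\d{\mathrm d}\def\e{\mathrm e}\def\vv{\varepsilon}
\def\Ent{\mathrm{Ent}}\def\Var{\mathrm{Var}}\def\Lip{\mathrm{Lip}}

\title{\bf Necessary and Sufficient Conditions for Global Transportation Cost
Inequalities of Non-degenerate Neutral Functional SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Talagrand's inequality on the global path space, with a constant independent of the initial segment, is characterized for neutral functional SDEs with Lipschitz coefficients and bounded, uniformly elliptic noise, which may depend on the past. When the neutral term is a strict contraction, the inequality for the uniform distance is equivalent to a uniform bound on a single variance, to contractivity of the noiseless equation at large distances, and to exponential contraction in the $L^2$-Wasserstein distance. The contraction assumption is then removed for neutral terms with finitely many delays and a bounded, uniformly continuous derivative, the other coefficients being Lipschitz in an $L^2$ norm. In that case the inequality on the free path space, which includes stability in the initial law, holds if and only if the noiseless equation contracts large distances and the associated difference equation is mean-square stable along solutions. In an example it fails for small noise and holds for large noise.
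\end{abstract}

\section{Introduction}

Let $\rho$ be a lower semicontinuous distance, possibly infinite, on a Polish space $E$, and let $\PP(E)$ be the set of probability measures on $E$. For $\mu,\nu\in\PP(E)$ put
$$W_{2,\rho}(\nu,\mu)=\inf_\pi\Big(\int\rho^2\,\d\pi\Big)^{1/2},\qquad \Ent(\nu|\mu)=\int\log\frac{\d\nu}{\d\mu}\,\d\nu,$$
where $\pi$ runs over the couplings of $\nu$ and $\mu$, and the entropy is infinite unless $\nu\ll\mu$. One says that $\mu$ satisfies $T_2(C)$ with respect to $\rho$ if
$$W_{2,\rho}(\nu,\mu)^2\le C\,\Ent(\nu|\mu),\qquad\nu\in\PP(E).$$
Talagrand \cite{T96} proved this for Gaussian measures. For the law of a Markov process one wants $C$ to be independent of the time horizon, since the inequality then controls long time averages and passes to the invariant measure.

Such inequalities were obtained for dissipative diffusions by the Girsanov argument of Djellout, Guillin and Wu \cite{DGW}, see also \cite{WZ04}. Random initial data are treated in \cite{W13,WZ}. Bao, Wang and Yuan \cite{BWY} carried the method over to the neutral functional SDE
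\begin{equation}\label{sde}
\d\{X(t)-G(X_t)\}=b(X_t)\,\d t+\sigma(X_t)\,\d W(t),\qquad X_0=\xi\in\C.
\end{equation}
Here $\tau>0$, the space $\C=C([-\tau,0];\R^d)$ carries the uniform norm $\|\cdot\|_\infty$, $X_t(\theta)=X(t+\theta)$, and $W$ is an $m$-dimensional Brownian motion. On the whole half line their results require either a dissipativity condition or an exponential discount in the distance. The purpose of this paper is to find out exactly when the undiscounted inequalities hold.

Several related results do without global dissipativity. For diffusions on $\R^d$ that are dissipative at large distances, Eberle \cite{E16} proved contraction in the $L^1$-Wasserstein distance. Monmarch\'e \cite{M23,M26} obtained $L^p$-Wasserstein contraction at high temperature or under a spectral condition. Lu \cite{Lu} recently obtained it at every temperature for gradient drifts and additive noise, together with uniform log-Sobolev inequalities for the transition laws. His proof compares transition densities. This is not possible for \eqref{sde}: when $\sigma$ depends on the past, the laws of $X_t$ for different initial segments can be mutually singular at all times \cite{S05,HMS}. For equations with memory, ergodicity in distances of $L^1$ type is proved in \cite{HMS,BWY2,HM}, and asymptotic gradient estimates in \cite{BWY3,KS}. All of these are sufficient conditions, and they do not give $T_2$ on the global path space.

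We identify a path of segments with an element of $\W=C([-\tau,\infty);\R^d)$. Let $X^\xi$ solve \eqref{sde}, let $P_t(\xi,\cdot)$ be the law of $X^\xi_t$, let $\Pi_\xi\in\PP(\W)$ be the law of $X^\xi$, and let $\Pi_\mu=\int\Pi_\xi\,\mu(\d\xi)$. For $x,y\in\W$ set
\begin{gather*}
\rho_\infty(x,y)=\sup_{t\ge-\tau}|x(t)-y(t)|,\qquad \rho_2(x,y)^2=\int_{-\tau}^\infty|x(t)-y(t)|^2\,\d t,\\
\rho_*(x,y)^2=\sum_{n\ge0}\|x_{n\tau}-y_{n\tau}\|_\infty^2 .
\end{gather*}
Thus $\rho_\infty\le\rho_*$ and $\rho_2\le\sqrt\tau\,\rho_*$. Write $W_2$ for the $L^2$-Wasserstein distance over $(\C,\|\cdot\|_\infty)$, and $Q_0$ for the law of the initial segment under $Q\in\PP(\W)$. The strongest inequality we consider is the following one on the free path space:
\begin{equation}\label{free}
W_{2,\rho_*}(Q,\Pi_\mu)\le C\Big\{\sqrt{\Ent(Q|\Pi_{Q_0})}+W_2(Q_0,\mu)\Big\},\quad Q\in\PP(\W),\ \mu\in\PP(\C).
\end{equation}
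It combines the two kinds of estimate on which the theorems of \cite{BWY} rest, an entropy bound and stability in the initial law. For $Q=F\Pi_\mu$ the entropy in \eqref{free} is at most $\Pi_\mu(F\log F)$.

Throughout, the coefficients are globally Lipschitz and $\sigma$ is bounded and uniformly elliptic. (Degenerate noise and one-sided Lipschitz drifts, which \cite{BWY} allows, are not covered, and our constants are not explicit.) In Section 2 we show that if $G$ is a strict contraction, or more generally satisfies a mean-square stability condition {\bf(S)}, then \eqref{free} follows from one of its weakest consequences,
$$\sup_{\xi\in\C,\,t\ge0}\Var\big(X^\xi(t)-G(X^\xi_t)\big)<\infty .$$
This bound is in turn equivalent to contractivity of the noiseless equation at large distances. The main step is a Wasserstein contraction, proved in Section 3 without transition densities. There we join two copies of the solution by a random curve, and shrink the whole curve by changes of measure while keeping the laws of its points dominated by the law of the solution. In Section 4 we show that {\bf(S)} is also necessary for \eqref{free}, when $G$ is a regular function of finitely many delays and $b,\sigma$ are Lipschitz in an $L^2$ norm. So noise of any size compensates for local expansion in the drift, but not for local expansion in the neutral term.

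\section{The uniform and the $L^2$ distances}

Let $D(\xi)=\xi(0)-G(\xi)$, and for a path $z$ let $Dz$ be the function $s\mapsto D(z_s)$. We use the following conditions.

\begin{enumerate}
\item[{\bf(A1)}] There are $\kappa\in[0,1)$ and $a\ge0$ such that
$$|G(\xi)-G(\eta)|\le\kappa\sup_{\theta\in[-\tau,0]}\e^{-a\theta}|\xi(\theta)-\eta(\theta)|,\qquad\xi,\eta\in\C.$$
\item[{\bf(A2)}] $b$ and $\sigma$ are Lipschitz continuous on $\C$.
\item[{\bf(A3)}] $\sigma$ is bounded, and $\sigma\sigma^*\ge\lambda_0I$ for some $\lambda_0>0$.
\end{enumerate}

For $a=0$, {\bf(A1)} is the strict contraction assumed in \cite{BWY}. With $a$ large it covers every Lipschitz $G$ that does not depend on the values of $\xi$ near $\theta=0$, whatever its Lipschitz constant. By Lemma \ref{det} and Picard iteration, {\bf(A1)} and {\bf(A2)} give a unique strong solution, whose segments form a Markov process. We denote by $\phi_t(\xi)\in\C$ the segment at time $t$ of the solution of the noiseless equation $\d D(x_t)=b(x_t)\,\d t$, $x_0=\xi$.

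The next condition concerns the difference equation $z(s)=G(z_s)+y(s)$. For $t,\delta>0$ and $y\in C([0,t];\R^d)$ let
$$L_t^\delta(y)=\sup\frac{\|z_t-z'_t\|_\infty}{\|z_0-z'_0\|_\infty},$$
the supremum being over continuous paths with $z_0\ne z_0'$, $Dz=Dz'$ on $[0,t]$, and $\sup_{[0,t]}|Dz-y|<\delta$. This function of $y$ is lower semicontinuous.

\begin{enumerate}
\item[{\bf(S)}] There are $t_0,\delta>0$ such that $\ \sup_{\xi\in\C}\E\,L^\delta_{t_0}(DX^\xi)^2<1$.
\end{enumerate}

This is a random, nonlinear form of the classical stability of the difference operator \cite[Chapter 9]{HV}. \emph{It holds whenever $G$ is a strict contraction.} Indeed, $Dz=Dz'$ then gives $|z(s)-z'(s)|\le\kappa\|z_s-z'_s\|_\infty$, and hence $L_\tau^\delta\le\kappa$.

For a random vector $V$ we write $\Var(V)=\E|V-\E V|^2$.

\begin{thm}\label{main}
Assume {\bf(A1)}--{\bf(A3)} and {\bf(S)}. The following statements are equivalent.
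\begin{enumerate}
\item[$(1)$] $\sup_{\xi\in\C,\,t\ge0}\Var(D(X_t^\xi))<\infty$.
\item[$(2)$] There are $t,C>0$ and $q\in[0,1)$ such that
\begin{equation}\label{coarse}
\|\phi_t(\xi)-\phi_t(\eta)\|_\infty\le q\|\xi-\eta\|_\infty+C,\qquad\xi,\eta\in\C.
\end{equation}
\item[$(3)$] For some $C>0$, every $\Pi_\xi$ satisfies $T_2(C)$ with respect to $\rho_\infty$.
\item[$(4)$] The inequality \eqref{free} holds for some $C>0$.
\item[$(5)$] There are $C,c>0$ such that
\begin{equation}\label{w2}
W_2(\mu P_t,\nu P_t)\le C\e^{-ct}W_2(\mu,\nu),\qquad t\ge0,\ \mu,\nu\in\PP(\C).
\end{equation}
\end{enumerate}
If $|G(\xi)-G(\eta)|^2\le\int|\xi-\eta|^2\,\d\Lambda$ for some finite measure $\Lambda$ on $[-\tau,0]$, they are also equivalent to
\begin{enumerate}
\item[$(6)$] For some $C>0$, every $\Pi_\xi$ satisfies $T_2(C)$ with respect to $\rho_2$.
\end{enumerate}
\end{thm}

A coupling of the segments at time $t$ says nothing about earlier times, so we shall work with whole histories. Let $\H$ be the separable Banach space of continuous $\xi:(-\infty,0]\to\R^d$ with $\e^\theta\xi(\theta)\to0$ as $\theta\to-\infty$, with norm
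$$\|\xi\|=\sup_{\theta\le0}\e^\theta|\xi(\theta)|.$$
The coefficients act on $\H$ through restriction to $[-\tau,0]$. For a path $z$ with initial history in $\H$ put $\hat z_t(\theta)=z(t+\theta)$, $\theta\le0$. Then
\begin{equation}\label{hist}
\e^{-\tau}\|z_t\|_\infty\le\|\hat z_t\|\le\e^{-t}\|\hat z_0\|+\sum_{0\le j\le t/\tau}\e^{-j\tau}\|z_{t-j\tau}\|_\infty .
\end{equation}
Let $\hat P_t$ be the transition kernel of $\hat X_t$, and $\hat W_p$ the $L^p$-Wasserstein distance over $\H$. For a random element $V$ of a normed space, $\|V\|_{L^p}$ is the $L^p(\P)$ norm of its norm. Constants $C,c,C_t$ may change from line to line. They never depend on initial data, and $C_t$ is nondecreasing in $t$. Optimal couplings are always chosen measurably \cite[Corollary 5.22]{V09}.

\begin{proof}[Proof of Theorem \ref{main}]
We use Lemmas \ref{det}--\ref{tensor} below and Theorem \ref{contr}. Lemma \ref{fluct}, Theorem \ref{contr} and Lemma \ref{tensor}, in this order, show that (4) follows from
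\begin{equation}\label{avg}
\sup_{\xi\in\C,\,t\ge0}\Var\Big(\int_t^{t+r}D(X_s^\xi)\,\d s\Big)<\infty\quad\text{for every }r>0.
\end{equation}
In particular $(1)\Rightarrow(4)$. Taking $\mu=\delta_\xi$ in \eqref{free} gives (3) and (6).

Suppose that $\nu$ satisfies $T_2(C)$ with respect to $\rho$, and let $f$ be bounded and measurable. For small $r>0$ the measure $\nu_r=\{1+r(f-\nu(f))\}\nu$ has entropy at most $r^2\Var_\nu(f)$, so that
\begin{equation}\label{lin}
\nu_r(f)-\nu(f)=r\Var_\nu(f),\qquad W_{2,\rho}(\nu_r,\nu)^2\le Cr^2\Var_\nu(f).
\end{equation}
Hence $\Var_\nu(f)\le C$ if $f$ is $1$-Lipschitz for $\rho$, and by truncation $f$ need not be bounded. Since $x\mapsto D(x_t)$ is Lipschitz for $\rho_\infty$ uniformly in $t$, we get $(3)\Rightarrow(1)$. Under the additional condition on $G$, the map $x\mapsto\int_t^{t+r}D(x_s)\,\d s$ is Lipschitz for $\rho_2$ uniformly in $t$. Then (6) implies \eqref{avg}, and hence (4).

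$(4)\Rightarrow(5)$. Let $w(t)=W_2(\mu P_t,\nu P_t)$. Applying \eqref{free} to $\Pi_{\nu P_s}$ and $\Pi_{\mu P_s}$ gives $w(t)\le Cw(s)$ for $s\le t$, and $\sum_nw(n\tau)^2\le C^2w(0)^2$. Thus $n\,w(n\tau)^2\le C^4w(0)^2$. Take $n\ge4C^4$ and iterate.

$(5)\Rightarrow(2)$. By Lemma \ref{finite}(1),
$$\|\phi_t(\xi)-\phi_t(\eta)\|_\infty\le W_2(P_t(\xi,\cdot),P_t(\eta,\cdot))+2C_t .$$

$(2)\Rightarrow(1)$. Let $t$ be as in \eqref{coarse} and $\epsilon(s)=\|X^\xi_s-\phi_s(\xi)\|_{L^2}$. The Markov property and Lemma \ref{finite}(1) give $\epsilon(s+t)\le q\,\epsilon(s)+C+C_t$, and $\epsilon\le C_t$ on $[0,t]$. So $\epsilon$ is bounded uniformly in $\xi$, and (1) follows because $D$ is Lipschitz.
\end{proof}

Note that the implications $(4)\Rightarrow(5)\Rightarrow(2)$ did not use {\bf(S)}.

\begin{lem}\label{det}
Assume {\bf(A1)}. For $y\in C([0,t];\R^d)$ and $\eta\in\C$ with $D(\eta)=y(0)$, there is a unique continuous $z$ with $z_0=\eta$ and $Dz=y$. For any continuous paths $z,z'$,
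\begin{equation}\label{d1}
\sup_{s\le t}\|z_s-z'_s\|_\infty\le C_t\Big(\|z_0-z'_0\|_\infty+\sup_{[0,t]}|Dz-Dz'|\Big).
\end{equation}
Moreover, for any $y$ with $\sup_{[0,t]}|Dz-y|<\delta$,
\begin{equation}\label{d2}
\|z_t-z'_t\|_\infty\le L^\delta_t(y)\|z_0-z_0'\|_\infty+C_t\sup_{[0,t]}|Dz-Dz'| .
\end{equation}
If {\bf(A2)} and {\bf(S)} also hold, then for the $\delta$ in {\bf(S)},
\begin{equation}\label{d3}
\sup_{\xi\in\C}\|L_t^\delta(DX^\xi)\|_{L^2}\le C\e^{-ct},\qquad t>0.
\end{equation}
\end{lem}

\begin{proof}
On paths with initial segment $\eta$, the map $z\mapsto y+G(z_\cdot)$ is a $\kappa$-contraction for the norm $\sup_s\e^{-as}|z(s)|$. This gives the first assertion. Let $M=\sup_{[0,t]}|Dz-Dz'|$ and $w=\sup_{[-\tau,t]}\e^{-as}|z(s)-z'(s)|$. By {\bf(A1)},
$$w\le\max\{\e^{a\tau}\|z_0-z_0'\|_\infty,\ M+\kappa w\},$$
which proves \eqref{d1}. In particular $L_t^\delta\le C_t$.

Let $\psi(\theta)=\e^{a\theta}$. The map $v\mapsto D(z_0)-D(z'_0)+G(z_0'+\psi v)-G(z'_0)$ is a $\kappa$-contraction of $\R^d$. Its fixed point satisfies $D(z_0'+\psi v)=D(z_0)$ and $|v|\le M/(1-\kappa)$. Let $\tilde z_0=z_0'+\psi v$ and $D\tilde z=Dz$. Then
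$$\|z_t-\tilde z_t\|_\infty\le L_t^\delta(y)(\|z_0-z_0'\|_\infty+|v|),\qquad\|\tilde z_t-z'_t\|_\infty\le C_t(|v|+M),$$
and \eqref{d2} follows. Finally, $L^\delta_{t+s}(y)\le L_t^\delta(y)L_s^\delta(y(t+\cdot))$. By the Markov property the left side of \eqref{d3} is submultiplicative in $t$. It is locally bounded, and less than $1$ at $t_0$.
\end{proof}

\begin{lem}\label{finite}
Assume {\bf(A1)}--{\bf(A3)} and let $t>0$.
\begin{enumerate}
\item[$(1)$] For $\xi,\eta\in\C$,
$$\sup_{s\le t}\|\phi_s(\xi)-\phi_s(\eta)\|_\infty\le C_t\|\xi-\eta\|_\infty,\qquad\E\sup_{s\le t}\|X_s^\xi-\phi_s(\xi)\|^2_\infty\le C_t^2.$$
\item[$(2)$] For $\xi\in\H$ there are $\H$-valued random variables $\gamma(s)$, $s\in[0,1]$, each with law $\hat P_t(\xi,\cdot)$, such that $\gamma(0)$ and $\gamma(1)$ are independent and $\|\gamma(s)-\gamma(s')\|_{L^2}\le C_t|s-s'|$.
\item[$(3)$] For $\xi\in\H$, the measure $\hat P_t(\xi,\cdot)$ satisfies $T_2(C_t)$ on $\H$.
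\end{enumerate}
\end{lem}

\begin{proof}
Each estimate compares two solutions by means of \eqref{d1}, Doob's inequality, the boundedness of $\sigma$ and Gronwall's lemma. This gives (1) directly.

For (2) we use the rotation of Maurey and Pisier \cite{P86}. Let $W'$ be an independent copy of $W$, and let $X^s$ be the solution from $\xi$ driven by $W^s=\cos(\pi s/2)W+\sin(\pi s/2)W'$. The quadratic variation of $W^s-W^{s'}$ grows at rate at most $C|s-s'|^2$. Hence $\beta(u)=\E\sup_{[0,u]}|X^s-X^{s'}|^2$ satisfies $\beta(u)\le C_t(|s-s'|^2+\int_0^u\beta)$ for $u\le t$. Take $\gamma(s)=\hat X_t^s$.

Part (3) is the Girsanov argument of \cite{DGW} and \cite[Lemma 2.2]{BWY}. Let $\nu=F\hat P_t(\xi,\cdot)$ have finite entropy and put $\Q=F(\hat X_t)\P$. By \cite{F86} there is an adapted $h$ such that $\tilde W=W-\int_0^\cdot h\,\d s$ is a $\Q$-Brownian motion and $\E_\Q\int_0^t|h|^2\d s=2\Ent(\nu|\hat P_t(\xi,\cdot))$. Let $Y$ be the solution from $\xi$ driven by $\tilde W$. Under $\Q$ the pair $(\hat X_t,\hat Y_t)$ couples $\nu$ and $\hat P_t(\xi,\cdot)$. The function $\beta(u)=\E_\Q\sup_{[0,u]}|X-Y|^2$ satisfies $\beta(u)\le C_t(\E_\Q\int_0^t|h|^2\d s+\int_0^u\beta)$, which proves the claim.
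\end{proof}

\begin{lem}\label{fluct}
Assume {\bf(A1)}--{\bf(A3)}, {\bf(S)} and \eqref{avg}. Then
\begin{equation}\label{K}
K:=\sup_{\xi\in\H,\,t\ge0}\|\hat X_t-\hat X'_t\|_{L^2}<\infty,
\end{equation}
where $X$ and $X'$ are independent solutions starting from $\xi$.
\end{lem}

\begin{proof}
Let $Z=X-X'$, $M=DX-DX'$, $\epsilon(t)=\|Z_t\|_{L^2}$ and $Z^*=\sup_{t\le s\le t+t_0}\|Z_s\|_\infty$. By Lemma \ref{finite}(1) and the Markov property, $\|Z^*\|_{L^2}\le C(1+\epsilon(t))$. In particular $\epsilon\le C$ on $[0,t_0]$.

Divide $[t,t+t_0]$ into intervals of equal length $r$. On each of them $M$ differs from its average by at most $CrZ^*+2N^*$, where $N^*$ is the maximal modulus on $[t,t+t_0]$ of the martingale part of $M-M(t)$. We have $\|N^*\|_{L^2}\le C$ by {\bf(A3)}. The averages are centred, and by \eqref{avg} their variances have a bound depending only on $r$. Therefore
$$\Big\|\sup_{[t,t+t_0]}|M|\Big\|_{L^2}\le Cr\,\epsilon(t)+C(r),$$
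with $C$ independent of $r$. Apply \eqref{d2} on $[t,t+t_0]$ with $y=DX(t+\cdot)$, and condition on the past of both solutions at time $t$. If $q_0^2<1$ is the supremum in {\bf(S)}, we obtain
$$\epsilon(t+t_0)\le(q_0+Cr)\,\epsilon(t)+C(r).$$
Choosing $r$ small shows that $\epsilon$ is bounded uniformly in $\xi$. Now use \eqref{hist}.
\end{proof}

\begin{lem}\label{tensor}
Assume {\bf(A1)}--{\bf(A3)}. Then \eqref{free} holds if, for some $t_1>0$,
\begin{equation}\label{half}
\hat W_2(\hat P_{t_1}(\xi,\cdot),\hat P_{t_1}(\eta,\cdot))\le\tfrac12\|\xi-\eta\|,\qquad\xi,\eta\in\H .
\end{equation}
\end{lem}

\begin{proof}
We use Marton's stepwise coupling \cite{Ma96}, as in \cite[Theorem 2.5]{DGW}. Suppose that the right side of \eqref{free} is finite. Extend each $x\in\W$ by a constant to the left of $-\tau$. Let $Q_j(u,\cdot)$ be the conditional law under $Q$ of $\hat x_{jt_1}$ given $\hat x_{(j-1)t_1}=u$. Start from an optimal coupling $(U_0,V_0)$ of $Q_0$ and $\mu$. Given the previous steps, let $(U_j,V_j)$ be a $\hat W_2$-optimal coupling of $Q_j(U_{j-1},\cdot)$ and $\hat P_{t_1}(V_{j-1},\cdot)$. Since a history determines all earlier ones, this defines a coupling of $Q$ and $\Pi_\mu$.

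Put $\epsilon_j=\|U_j-V_j\|_{L^2}$ and $H_j=\E\,\Ent(Q_j(U_{j-1},\cdot)|\hat P_{t_1}(U_{j-1},\cdot))$. The chain rule gives $\sum_jH_j\le\Ent(Q|\Pi_{Q_0})$. By Lemma \ref{finite}(3) and \eqref{half},
$$\epsilon_0\le W_2(Q_0,\mu),\qquad\epsilon_j\le C\sqrt{H_j}+\tfrac12\epsilon_{j-1}.$$
Hence $(\sum_j\epsilon_j^2)^{1/2}\le2\epsilon_0+2C(\sum_jH_j)^{1/2}$. This suffices, because $\rho_*(x,y)^2\le C\sum_{j\ge0}\|\hat x_{jt_1}-\hat y_{jt_1}\|^2$.
\end{proof}

\paragraph{Remark 2.1.} Let $G$ be a strict contraction. By Theorem \ref{main}, the validity of \eqref{free} is the same for all $\sigma$ satisfying {\bf(A2)} and {\bf(A3)}. Suppose, for instance, that $G=G_0+G_1$ and $b=b_0+b_1$, where $G_0,b_0$ are continuous and linear, and $G_1,b_1$ are bounded and Lipschitz. By \eqref{d1} and Gronwall's lemma, $\phi_t$ stays within distance $C_t$ of the solution operator of
$$\d\{x(t)-G_0(x_t)\}=b_0(x_t)\,\d t .$$
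So \eqref{free} holds if and only if this linear equation is exponentially stable. No smallness of $b_1$, of the delay, or of the Lipschitz constant of $\sigma$ is needed.

\paragraph{Remark 2.2.} When the statements of Theorem \ref{main} hold, \eqref{w2} gives an invariant probability measure $\pi$ to which every $P_t(\xi,\cdot)$ converges. Since $T_2(C)$ is preserved by $1$-Lipschitz maps and weak limits \cite[Section 2]{DGW}, $\pi$ satisfies $T_2$ for the uniform norm. By \eqref{free} and the chain rule, the stationary law $\Pi_\pi$ then satisfies $T_2$ for $\rho_*$.

\section{Contraction in the $L^2$-Wasserstein distance}

The assumptions of the following theorem are in force throughout this section.

\begin{thm}\label{contr}
Assume {\bf(A1)}--{\bf(A3)}, {\bf(S)} and \eqref{K}. Then \eqref{half} holds for some $t_1>0$.
\end{thm}

Let $\Lip_b(\H)$ be the set of bounded Lipschitz functions on $\H$, and put
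$$|\nabla f|_\vv(x)=\sup_{0<\|y-x\|<\vv}\frac{|f(y)-f(x)|}{\|y-x\|},\qquad|\nabla f|=\lim_{\vv\downarrow0}|\nabla f|_\vv .$$
The Lipschitz constant $\Lip(f)$ equals $\sup|\nabla f|$. We shall use Kuwada's duality \cite{K10}, in the form proved in \cite{K13} for arbitrary Markov kernels on Polish geodesic spaces: if a kernel $R$ on $\H$ satisfies $|\nabla Rf|\le c\,(R|\nabla f|^2)^{1/2}$ for all $f\in\Lip_b(\H)$, then $\hat W_2(R(\xi,\cdot),R(\eta,\cdot))\le c\|\xi-\eta\|$.

\begin{proof}[Proof of Theorem \ref{contr}]
Let $T$ be given by Lemma \ref{track} below, and let $P=\hat P_T$. Let $c_N$ be the least constant such that $|\nabla P^Nf|\le c_N(P^N|\nabla f|^2)^{1/2}$ for all $f\in\Lip_b(\H)$. It is finite by Lemma \ref{one}. Take $n$ from Lemma \ref{key}, and apply that lemma to $P^{N-n}f$. This gives
$$c_N\le\tfrac12\max_{1\le i\le n}c_{N-i},\qquad N\ge n.$$
Hence $c_N\to0$, and the duality yields \eqref{half} with $t_1=NT$ for large $N$.
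\end{proof}

By a \emph{control} on $[0,t]$ we mean a progressively measurable $\R^m$-valued process $h$ with $|h|_2^2:=\int_0^t|h|^2\d s<\infty$ a.s. Suppose that $Y$ solves
\begin{equation}\label{ctrl}
\d D(Y_s)=b(Y_s)\,\d s+\sigma(Y_s)\{\d W(s)+h(s)\,\d s\},\qquad\hat Y_0=\eta,
\end{equation}
and let $R(h)=\exp[-\int_0^t\langle h,\d W\rangle-\frac12|h|_2^2]$. Then, for measurable $\varphi\ge0$,
\begin{equation}\label{gir}
\E[R(h)\varphi(\hat Y_t)]\le\hat P_t\varphi(\eta),\qquad\Ent\big(\mathrm{Law}(\hat Y_t)\,|\,\hat P_t(\eta,\cdot)\big)\le\tfrac12\E|h|_2^2 .
\end{equation}
If $|h|_2$ is bounded, both follow from Girsanov's theorem, and the first is an equality. In general one stops $h$ when its energy reaches $j$ and lets $j\to\infty$, using Fatou's lemma and the lower semicontinuity of entropy. Recall also that under a maximal coupling of two laws with relative entropy $H$, the variables differ with probability at most $\sqrt{H/2}$ and agree with probability at least $\frac12\e^{-H}$ \cite[Lemmas 2.5 and 2.6]{Ts}.

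Steering one solution towards another by a control is the asymptotic coupling of \cite{HMS}, used for neutral equations in \cite{BWY2,BWY3}. We need a version in which the steered solutions also approach \emph{each other}, however far they start from the target.

\begin{lem}\label{track}
There are $T,C>0$ and controls $h^{\xi,\eta}$ on $[0,T]$, depending measurably on $\xi,\eta\in\H$, such that $h^{\xi,\xi}=0$ and the corresponding solutions $Y^{\xi,\eta}$ of \eqref{ctrl} satisfy
\begin{gather}
\|\hat Y_T^{\xi,\eta}-\hat Y_T^{\xi,\eta'}\|_{L^2}\le\tfrac14\|\eta-\eta'\|,\label{t1}\\
\big\|\,|h^{\xi,\eta}|_2\big\|_{L^4}\le C\|\xi-\eta\|,\label{t2}\\
\big\|\,|h^{\xi,\eta}-h^{\xi,\eta'}|_2\big\|_{L^2}\le C(1+\|\xi-\eta\|)\|\eta-\eta'\|.\label{t3}
\end{gather}
\end{lem}

\begin{proof}
(a) Let $\lambda\ge1$ and $\d\Theta=-\lambda\Theta\,\d t+A\,\d W$, $\Theta(0)=0$, with $A$ bounded and adapted. We first show that
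\begin{equation}\label{conv}
\E\sup_{[0,t]}|\Theta|^4\le\frac C\lambda\,\E\int_0^t\|A\|_{HS}^4\,\d s .
\end{equation}
Let $I=\E\int_0^t|\Theta|^2\|A\|^2_{HS}\d s$. It\^o's formula for $|\Theta|^4$ gives $4\lambda\E\int_0^t|\Theta|^4\d s\le6I$, so $I\le\frac3{2\lambda}\E\int_0^t\|A\|_{HS}^4\d s$ by the Cauchy--Schwarz inequality. The same formula and the Burkholder--Davis--Gundy inequality give $\E\sup|\Theta|^4\le\frac12\E\sup|\Theta|^4+CI$. This proves \eqref{conv}.

(b) Fix $\xi$ and write $X=X^\xi$. Define $(Y^\eta,\Theta^\eta)$ by $\hat Y^\eta_0=\eta$, $\Theta^\eta(0)=0$ and
\begin{align*}
D(Y_t^\eta)&=D(X_t)+(1-t)^+\{D(\eta)-D(\xi)\}+\Theta^\eta(t),\\
\d\Theta^\eta(t)&=-\lambda\Theta^\eta(t)\,\d t+\{\sigma(Y^\eta_t)-\sigma(X_t)\}\,\d W(t).
\end{align*}
By Lemma \ref{det} and Picard iteration this system has a unique solution, measurable in $(\xi,\eta)$. Clearly $Y^\xi=X$ and $\Theta^\xi=0$. The process $Y^\eta$ solves \eqref{ctrl} with $h^{\xi,\eta}=\tilde\sigma(Y^\eta_t)v^\eta(t)$, where $\tilde\sigma=\sigma^*(\sigma\sigma^*)^{-1}$ and
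$$v^\eta(t)=b(X_t)-b(Y_t^\eta)-1_{\{t<1\}}\{D(\eta)-D(\xi)\}-\lambda\Theta^\eta(t).$$

Let $T>1$, $r=\|\eta-\eta'\|$, $Z=Y^\eta-Y^{\eta'}$ and $\Theta=\Theta^\eta-\Theta^{\eta'}$. From \eqref{d1}, \eqref{conv} and Gronwall's lemma,
\begin{equation}\label{four}
\E\sup_{t\le T}\|Z_t\|_\infty^4\le C_Tr^4,\quad\E\sup_{[0,T]}|\Theta|^4\le\frac{C_Tr^4}\lambda,\quad\E\sup_{[0,T]}|\Theta^\eta|^4\le\frac{C_T}\lambda,
\end{equation}
with $C_T$ independent of $\lambda$. The last bound uses only the boundedness of $\sigma$, so it is uniform in $\xi$ and $\eta$. The same argument on $[0,1]$ gives $\sup_{t\le1}\|Z_t\|_{L^4}\le Cr$, with $C$ independent of $T$ and $\lambda$.

Let $B=\{\sup_{[0,T]}|\Theta^\eta|\ge\delta\}$, so that $\P(B)\le C_T/\lambda$. For $t\in(1,T]$ we apply, on the interval $[1,t]$, the estimate \eqref{d2} off $B$ and \eqref{d1} on $B$:
$$\|Z_t\|_\infty\le\big\{L^\delta_{t-1}(DX(1+\cdot))+C_T1_B\big\}\|Z_1\|_\infty+C_T\sup_{[0,T]}|\Theta| .$$
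Condition at time $1$ and use \eqref{d3} for the first term, and use H\"older's inequality for the second. We get
$$\|Z_t\|_{L^2}\le(C\e^{-ct}+C_T\lambda^{-1/4})\,r,\qquad0\le t\le T,$$
with $C$ and $c\in(0,\frac12]$ independent of $T$ and $\lambda$. By \eqref{hist}, $\|\hat Z_T\|_{L^2}\le(C\e^{-cT}+C_T\lambda^{-1/4})r$. Choosing first $T$ and then $\lambda$ large gives \eqref{t1}.

With $T$ and $\lambda$ fixed, \eqref{four} gives $\|\sup_{[0,T]}|v^\eta-v^{\eta'}|\|_{L^4}\le Cr$. Since $v^\xi=0$ and $\tilde\sigma$ is bounded, \eqref{t2} follows. Since $\tilde\sigma$ is also Lipschitz, \eqref{t3} follows from \eqref{four} and
$$h^{\xi,\eta}-h^{\xi,\eta'}=\{\tilde\sigma(Y_t^\eta)-\tilde\sigma(Y_t^{\eta'})\}v^\eta+\tilde\sigma(Y_t^{\eta'})(v^\eta-v^{\eta'})$$
by H\"older's inequality.
\end{proof}

From now on $P=\hat P_T$. The second inequality in the next lemma is an asymptotic gradient estimate, of the kind found in \cite{HM08,BWY3,KS}. It matters later that its last term has an exponent less than $2$.

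\begin{lem}\label{one}
Let $f\in\Lip_b(\H)$ and $\xi\in\H$, and let $Z,Z'$ be independent with law $P(\xi,\cdot)$. Then
\begin{gather}
\Var(f(Z))\le C\,P|\nabla f|^2(\xi),\label{poin}\\
|\nabla Pf|(\xi)\le\tfrac14\big(P|\nabla f|^2(\xi)\big)^{1/2}+C\|f(Z)-f(Z')\|_{L^{3/2}}.\label{grad}
\end{gather}
In particular $Pf\in\Lip_b(\H)$.
\end{lem}

\begin{proof}
For any $\H$-valued random variable $Y$ and $\vv>0$,
\begin{equation}\label{slope}
\E|f(Y)-f(Z)|\le\big(P|\nabla f|^2_\vv(\xi)\big)^{1/2}\|Y-Z\|_{L^2}+\frac{2\sup|f|}{\vv^2}\|Y-Z\|_{L^2}^2 .
\end{equation}
Combine this with \eqref{lin} and Lemma \ref{finite}(3), divide by $r$, and let $r\to0$ and then $\vv\to0$. The result is \eqref{poin}.

For \eqref{grad}, let $r=\|\eta-\xi\|\to0$, $Z=\hat X_T^\xi$ and $Y=\hat Y_T^{\xi,\eta}$. Let $\bar h$ be $h^{\xi,\eta}$ switched off when its energy reaches $1$, and let $R=R(\bar h)$. The supremum of the corresponding exponential martingale has bounded moments of every order. So the Burkholder--Davis--Gundy and H\"older inequalities and \eqref{t2} give $\|R-1\|_{L^3}\le Cr$. By \eqref{t2} again, the control is switched off with probability $O(r^4)$. Hence the equality case of \eqref{gir} gives $Pf(\eta)=\E[Rf(Y)]+O(r^2)$. Since $\|Y-Z\|_{L^2}\le r/4$, we have $\E[(R-1)(f(Y)-f(Z))]=O(r^2)$, and so
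$$Pf(\eta)-Pf(\xi)=\E[f(Y)-f(Z)]+\E\big[(R-1)(f(Z)-\E f(Z))\big]+O(r^2).$$
Bound the first term by \eqref{slope}, and the second by the inequalities of H\"older and Jensen. Then divide by $r$, and let $r\to0$ and $\vv\to0$.
\end{proof}

\begin{lem}\label{w1}
There are $C,c>0$ such that
$$\hat W_1(P^N(\xi,\cdot),P^N(\eta,\cdot))\le C\e^{-cN}\|\xi-\eta\|,\qquad N\ge0,\ \xi,\eta\in\H.$$
\end{lem}

\begin{proof}
Let $\ell_N$ be the supremum of $\Lip(P^Nf)$ over $f\in\Lip_b(\H)$ with $\Lip(f)\le1$. This sequence is submultiplicative, so by the Kantorovich--Rubinstein duality it is enough to prove $\ell_N\to0$.

Fix such an $f$. Let $(Z_n)$ and $(Z_n')$ be independent chains with kernel $P$ starting from $\xi$. For $n\le N$ set
$$u_n=P^{N-n}f,\qquad\Delta_n=u_n(Z_n)-u_n(Z_n'),\qquad v_n=\Var(u_n(Z_n)).$$
Then $\Delta_n$ is a martingale and $v_n$ is nondecreasing. By \eqref{K}, $\|\Delta_n\|_{L^2}\le K$ and $v_n\le K^2$. From \eqref{grad},
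\begin{equation}\label{rec}
|\nabla P^Nf|(\xi)\le\tfrac14\ell_{N-1}+C\|\Delta_1\|_{L^{3/2}} .
\end{equation}
Thus $\bar\ell:=\sup_N\ell_N<\infty$. By \eqref{rec}, it remains to show that $\|\Delta_1\|_{L^{3/2}}\to0$ as $N\to\infty$, uniformly in $f$ and $\xi$.

Let $\|x-y\|\le r$ and $j\ge1$. Use Lemma \ref{track} on $j$ successive intervals of length $T$ to steer a solution from $y$ towards $X^x$. At time $jT$ we obtain a variable $U$ with law $P^j(x,\cdot)$ and a variable $V$ with $\|U-V\|_{L^2}\le4^{-j}r$. The total expected energy of the control is at most $Cr^2$. By \eqref{gir} there is $V'$ with law $P^j(y,\cdot)$ such that $\P(V=V')\ge p_r:=\frac12\e^{-Cr^2}$. For $u\in\Lip_b(\H)$ let $s_u=\{P^ju^2-(P^ju)^2\}^{1/2}$. On $\{V=V'\}$,
$$|P^ju(x)-P^ju(y)|\le|P^ju(x)-u(U)|+|u(U)-u(V)|+|u(V')-P^ju(y)|.$$
Integrating over this event, we find
\begin{equation}\label{liou}
p_r|P^ju(x)-P^ju(y)|\le s_u(x)+s_u(y)+4^{-j}r\,\Lip(u).
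\end{equation}

Let $N\ge(i+1)j$. Then some $n\in\{j,2j,\dots,ij\}$ has $v_{n+j}-v_n\le K^2/i$. For $u=u_{n+j}$ we have $P^ju=u_n$ and $\E s_u(Z_n)^2=v_{n+j}-v_n$. Use \eqref{liou} on the event $\{\|Z_n-Z_n'\|\le r\}$. On its complement, which has probability at most $K^2/r^2$, use H\"older's inequality. This gives
$$\|\Delta_1\|_{L^{3/2}}\le\|\Delta_n\|_{L^{3/2}}\le K\Big(\frac Kr\Big)^{1/3}+\frac1{p_r}\Big(\frac{2K}{\sqrt i}+4^{-j}r\bar\ell\Big).$$
The right side is as small as we wish if $r$, and then $i$ and $j$, are large.
\end{proof}

The next lemma is the passage from $L^1$ to $L^2$. It bounds the difference of $f$ at two coupled points by the energy of $f$ under the law of the process itself, except on an event of small probability. The constants in (2) must not depend on $k$, whereas the size of $C_k$ is irrelevant.

\begin{lem}\label{curve}
There are constants $C,c>0$ and $C_k$, $k\ge2$, with the following property. For every $\xi\in\H$ and $k\ge2$ there are $\H$-valued variables $Z_n,Z_n'$ adapted to a filtration $\G_n$, $n\in\{1,k,k+1,\dots\}$, and a stopping time $\zeta$ with values in $\{k,k+1,\dots,\infty\}$, such that:
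\begin{enumerate}
\item[$(1)$] $Z_1,Z_1'$ are independent with law $P(\xi,\cdot)$. For indices $i<j$, the conditional laws of $Z_j$ and $Z_j'$ given $\G_i$ are $P^{j-i}(Z_i,\cdot)$ and $P^{j-i}(Z_i',\cdot)$.
\item[$(2)$] $\P(\zeta=n)\le C\e^{-cn}$ for $k\le n<\infty$.
\item[$(3)$] For $n\ge k$ and $f\in\Lip_b(\H)$,
$$\E\big[1_{\{\zeta>n\}}|f(Z_n)-f(Z_n')|^2\big]\le C_k8^{-n}P^n|\nabla f|^2(\xi).$$
\end{enumerate}
\end{lem}

\begin{proof}
Write $\mu_n=P^n(\xi,\cdot)$, and let $\DD$ be the set of dyadic numbers in $[0,1]$. The probability space is enlarged whenever needed.

(a) \emph{The first curve.} Take $Z_1,Z_1'$ as in (1), and let them generate $\G_1$. Given $\G_1$, let $(Z_k,Z_k')$ be a $\hat W_1$-optimal coupling of $P^{k-1}(Z_1,\cdot)$ and $P^{k-1}(Z_1',\cdot)$. By Lemma \ref{w1} and \eqref{K},
\begin{equation}\label{close}
\E\|Z_k-Z_k'\|\le C\e^{-ck}.
\end{equation}
Let $Z''$ have law $\mu_k$ and be independent of these variables. Both $(Z_k,Z'')$ and $(Z'',Z_k')$ have law $\mu_k\otimes\mu_k$, which is the law of the endpoints of the process in Lemma \ref{finite}(2) for $t=kT$. Sampling that process on $\DD$ conditionally on its endpoints, we join $Z_k$ to $Z''$ and $Z''$ to $Z'_k$. Concatenation gives variables $\gamma_k(s)$, $s\in\DD$, each with law $\mu_k$, such that
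$$\gamma_k(0)=Z_k,\qquad\gamma_k(1)=Z_k',\qquad\|\gamma_k(s)-\gamma_k(s')\|_{L^2}\le B_k|s-s'|,$$
where $B_k>0$ does not depend on $\xi$. Let $\G_k$ be generated by all variables defined so far.

(b) \emph{Evolution.} For $n\ge k$ take a Brownian motion $W^{(n)}$ independent of $\G_n$. Apply Lemma \ref{track} with this one Brownian motion for all $s\in\DD$, and set
$$h_n^s=h^{\gamma_n(0),\gamma_n(s)},\qquad\gamma_{n+1}(s)=\hat Y_T^{\gamma_n(0),\gamma_n(s)},\qquad Z_{n+1}=\gamma_{n+1}(0).$$
Conditionally on $\G_n$, let $Z'_{n+1}$ have law $P(Z_n',\cdot)$ and be maximally coupled with $\gamma_{n+1}(1)$. Let $\G_{n+1}$ be generated by $\G_n$, $W^{(n)}$ and $Z'_{n+1}$. Since $h_n^0=0$, property (1) holds.

Put $\beta_n=4^{k-n}B_k$. By \eqref{t1}, $\|\gamma_n(s)-\gamma_n(s')\|_{L^2}\le\beta_n|s-s'|$. The sums
$$2^j\sum_{0\le i<2^j}\|\gamma_n((i+1)2^{-j})-\gamma_n(i2^{-j})\|^2$$
increase with $j$, so their limit $\EE_n$ satisfies $\E\,\EE_n\le\beta_n^2$. Each dyadic polygon inscribed in $\gamma_n$ has length at most $\EE_n^{1/2}$. In particular $\|\gamma_n(s)-\gamma_n(0)\|\le\EE_n^{1/2}$. Let
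$$U_n=\sup_{s\in\DD}\Big(|h_n^s|_2+\Big|\int_0^T\langle h_n^s,\d W^{(n)}\rangle\Big|\Big).$$
The maps $s\mapsto h_n^s$ and $s\mapsto\int_0^T\langle h_n^s,\d W^{(n)}\rangle$ vanish at $0$. So $U_n$ is at most the increasing limit of the sum of the lengths of their dyadic polygons. By \eqref{t3}, It\^o's isometry and monotone convergence,
$$\E(U_n|\G_n)\le C(1+\EE_n^{1/2})\EE_n^{1/2},\qquad\text{whence}\qquad\E U_n\le C(\beta_n+\beta_n^2).$$

(c) \emph{The stopping time.} Let $m_n=2^n(\beta_n+\beta_n^2)$, and let $\zeta$ be the first $n\ge k$ at which one of the following occurs:
$$\EE_n>2^n\beta_n^2;\qquad n>k\text{ and }U_{n-1}>m_{n-1};\qquad Z_n'\ne\gamma_n(1).$$
The first two events have probability at most $C2^{-n}$. The third cannot occur at $n=k$. For $n>k$, the maximality of the coupling, \eqref{gir} and \eqref{t2} give
$$\P\big(Z'_{n-1}=\gamma_{n-1}(1),\ Z_n'\ne\gamma_n(1)\big)\le C\,\E\|\gamma_{n-1}(1)-\gamma_{n-1}(0)\| .$$
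By \eqref{t1} and \eqref{close} this is at most $C4^{k-n}\e^{-ck}$. None of these constants depends on $k$, so (2) follows after decreasing $c$.

(d) \emph{Domination.} On $\{\zeta>n+1\}$ we have $R(h_n^s)\ge\e^{-m_n-m_n^2}$ for all $s\in\DD$. Applying \eqref{gir} conditionally on $\G_n$, we get for $\varphi\ge0$
$$\E[1_{\{\zeta>n+1\}}\varphi(\gamma_{n+1}(s))]\le\e^{m_n+m_n^2}\,\E[1_{\{\zeta>n\}}P\varphi(\gamma_n(s))].$$
The constant $A_k=\exp\sum_{n\ge k}(m_n+m_n^2)$ is finite, and $\gamma_k(s)$ has law $\mu_k$. Therefore
\begin{equation}\label{dom}
\E[1_{\{\zeta>n\}}\varphi(\gamma_n(s))]\le A_k\,\mu_n(\varphi),\qquad n\ge k,\ s\in\DD.
\end{equation}

On $\{\zeta>n\}$ the curve $\gamma_n$ joins $Z_n$ to $Z_n'$, and $\EE_n\le2^n\beta_n^2$. Given $\vv>0$, choose $j$ with $2^{n-j}\beta_n^2<\vv^2$. On this event all sides of the $j$-th polygon are shorter than $\vv$, so by the Cauchy--Schwarz inequality
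$$|f(Z_n)-f(Z_n')|^2\le2^n\beta_n^2\cdot2^{-j}\sum_{0\le i<2^j}|\nabla f|_\vv^2(\gamma_n(i2^{-j})).$$
Integrate over $\{\zeta>n\}$, use \eqref{dom}, and let $\vv\to0$. This is (3) with $C_k=16^kA_kB_k^2$.
\end{proof}

\begin{lem}\label{key}
There is $n\ge1$ such that
$$|\nabla P^nf|\le\frac12\max_{1\le i\le n}\big(P^i|\nabla P^{n-i}f|^2\big)^{1/2},\qquad f\in\Lip_b(\H).$$
\end{lem}

\begin{proof}
Let $2\le k\le n$ and $\xi\in\H$, and let $A$ be the value of the maximum at $\xi$. With the variables of Lemma \ref{curve}, put $u_j=P^{n-j}f$ and $\Delta_j=u_j(Z_j)-u_j(Z_j')$. Then $\Delta_j$, $j=1,k,\dots,n$, is a martingale. Decomposing the variance over single steps of the chain and using \eqref{poin}, we have
$$\Var(u_j(Z_j))=\sum_{i=1}^jP^{i-1}\{Pu_i^2-(Pu_i)^2\}(\xi)\le CjA^2 .$$
So $\|\Delta_j\|_{L^2}\le C\sqrt j\,A$. By optional stopping, H\"older's inequality and Lemma \ref{curve},
\begin{align*}
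\|\Delta_1\|_{L^{3/2}}&\le\|\Delta_{\zeta\wedge n}\|_{L^{3/2}}\le\sum_{j=k}^n\|\Delta_j\|_{L^2}\,\P(\zeta=j)^{1/6}+\|1_{\{\zeta>n\}}\Delta_n\|_{L^2}\\
&\le\Big(C\sum_{j\ge k}\sqrt j\,\e^{-cj/6}+\sqrt{C_k8^{-n}}\Big)A .
\end{align*}
The bracket does not depend on $f$ or $\xi$, and is as small as we wish if first $k$ and then $n$ are large. Since \eqref{grad} applied to $u_1$ gives $|\nabla P^nf|(\xi)\le\frac14A+C\|\Delta_1\|_{L^{3/2}}$, the lemma follows.
\end{proof}

\section{Neutral terms which are not contractions}

We now drop {\bf(S)} from the assumptions and show that it is forced by \eqref{free}. We consider finitely many delays in the neutral term, with no restriction on the size of its derivative.

\begin{enumerate}
\item[{\bf(B1)}] $G(\xi)=g(\xi(-\tau_1),\dots,\xi(-\tau_l))$, where $\tau_1,\dots,\tau_l\in(0,\tau]$ and $g\in C^1(\R^{ld};\R^d)$ has a bounded and uniformly continuous derivative.
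\item[{\bf(B2)}] There is a finite measure $\Lambda$ on $[-\tau,0]$ such that
$$|b(\xi)-b(\eta)|^2+\|\sigma(\xi)-\sigma(\eta)\|_{HS}^2\le\int|\xi-\eta|^2\,\d\Lambda,\qquad\xi,\eta\in\C.$$
\end{enumerate}

These imply {\bf(A1)}, {\bf(A2)} and the additional condition on $G$ in Theorem \ref{main}. Both discrete and distributed delays are allowed in {\bf(B2)}.

Let $\Gamma=\{\sum_jn_j\tau_j:n_j\in\mathbb Z_+\}$, $t>\tau$ and $s\in(t-\tau,t)\setminus\Gamma$. If $Dz=y$, then
$$z(u)=y(u)+g(z(u-\tau_1),\dots,z(u-\tau_l)),\qquad u>0.$$
Start at $u=s$ and substitute this identity into itself until all arguments of $z$ are negative. The result is a formula
$$z(s)=\Psi_s\big(y,\,z|_{I(s)}\big),$$
where $I(s)$ is a finite subset of $(s-\Gamma)\cap(-\tau,0)$. The function $\Psi_s(y,x)$ is defined for all $y\in C([0,t];\R^d)$ and $x\in(\R^d)^{I(s)}$. It is a Lipschitz $C^1$ function of $x$ and of finitely many values of $y$ in $(0,s]$. Give $(\R^d)^{I(s)}$ the maximum norm and let
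$$J_t(y)=\sup_{s,x}\|\partial_x\Psi_s(y,x)\|_{\rm op}.$$
For a single delay $\tau_1=\tau$ this reads
\begin{equation}\label{J}
J_{n\tau}(y)=\sup_{\theta\in(-\tau,0),\ x_0\in\R^d}\|\nabla g(x_{n-1})\cdots\nabla g(x_0)\|_{\rm op},
\end{equation}
where $x_j=g(x_{j-1})+y(\theta+j\tau)$.

\begin{thm}\label{nec}
Assume {\bf(B1)}, {\bf(B2)} and {\bf(A3)}. The following statements are equivalent.
\begin{enumerate}
\item[{\rm(i)}] The inequality \eqref{free} holds for some $C>0$.
\item[{\rm(ii)}] The contraction \eqref{w2} holds for some $C,c>0$.
\item[{\rm(iii)}] The noiseless equation satisfies \eqref{coarse}, and $\sup_{\xi\in\C}\E J_t(DX^\xi)^2<1$ for some $t>\tau$.
\item[{\rm(iv)}] {\bf(S)} holds, together with one of the statements $(1)$--$(6)$ of Theorem \ref{main}.
\end{enumerate}
In this case $\sup_{\xi\in\C}\E J_t(DX^\xi)^2$ tends to $0$ exponentially fast.
\end{thm}

\begin{proof}
Theorem \ref{main} gives (iv)$\Rightarrow$(i), and its proof gives (i)$\Rightarrow$(ii)$\Rightarrow$\eqref{coarse} without {\bf(S)}. Lemma \ref{spike} below then yields (ii)$\Rightarrow$(iii) and the last assertion.

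Assume (iii). For fixed $t$, only finitely many patterns of substitution occur in the $\Psi_s$. By the chain rule and {\bf(B1)}, $J_t$ is therefore bounded and uniformly continuous on $C([0,t];\R^d)$. If $Dz=Dz'$, the mean value inequality and the continuity of the paths give $\|z_t-z_t'\|_\infty\le J_t(Dz)\|z_0-z_0'\|_\infty$. Hence $L_t^\delta\le J_t+\omega(\delta)$ with $\omega(\delta)\to0$ as $\delta\to0$. So {\bf(S)} holds, and we have (iv).
\end{proof}

The idea of the next lemma is that a narrow spike in the initial segment is not seen by $b$ and $\sigma$, and cannot be masked by the noise under any coupling. It is simply carried along by the difference equation.

\begin{lem}\label{spike}
Assume {\bf(B1)}, {\bf(B2)} and {\bf(A3)}. Let $t>\tau$ and $q\ge0$ be such that $W_2(P_t(\xi,\cdot),P_t(\eta,\cdot))\le q\|\xi-\eta\|_\infty$ for all $\xi,\eta\in\C$. Then
$$\E J_t(DX^\xi)^2\le4q^2,\qquad\xi\in\C.$$
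\end{lem}

\begin{proof}
The pattern of substitution is locally constant in $s\notin\Gamma$. Thus for small $w>0$ we have $I(s+w)=I(s)+w$ and
\begin{equation}\label{shift}
z(s+w)=\Psi_s\big(Dz(\cdot+w),\,z(\cdot+w)|_{I(s)}\big).
\end{equation}
Since $\Gamma-\Gamma$ is countable, we can choose a dense sequence of triples $(s_i,x_i,v_i)$, with $s_i\in(t-\tau,t)$, $x_i,v_i\in(\R^d)^{I(s_i)}$ and $v_i$ of norm at most $1$, such that neither $s_i$ nor $s_i-s_j$ $(i\neq j)$ lies in $\Gamma-\Gamma$. The sets $I(s_i)$ are then disjoint and contain none of the points $-\tau_j$. By continuity,
\begin{equation}\label{dense}
J_t(y)=\sup_i|\partial_x\Psi_{s_i}(y,x_i)v_i|,\qquad y\in C([0,t];\R^d).
\end{equation}

Fix $\xi\in\C$, $n\ge1$ and $r>0$. For small $w>0$ choose $\xi^w,\eta^w\in\C$, bounded uniformly in $w$ and equal to $\xi$ outside the $2w$-neighbourhood of $\bigcup_{i\le n}I(s_i)$, such that $\|\xi^w-\eta^w\|_\infty\le r$ and, on $I(s_i)$,
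$$\xi^w=\xi^w(\cdot+w)=\eta^w=x_i,\qquad\eta^w(\cdot+w)=x_i+rv_i,\qquad i\le n.$$
Let $y=DX^\xi$. We claim that
\begin{equation}\label{blind}
\lim_{w\to0}\E\sup_{[0,t]}\big(|DX^{\xi^w}-y|^2+|DX^{\eta^w}-y|^2\big)=0.
\end{equation}
Put $Z=X^{\xi^w}-X^\xi$ and $M=DX^{\xi^w}-y$. For small $w$ we have $M(0)=0$. Since $|Z(u)|\le|M(u)|+C\sum_j|Z(u-\tau_j)|$, induction over intervals of length $\min_j\tau_j$ gives
$$\int_{-\tau}^u|Z|^2\le C_t\Big(\int_{-\tau}^0|\xi^w-\xi|^2+\int_0^u|M|^2\Big),\qquad u\le t.$$
On the other hand, {\bf(B2)}, Doob's inequality and Fubini's theorem give
$$\E\sup_{[0,u]}|M|^2\le C_t\,\E\int_{-\tau}^u|Z|^2.$$
As $\int_{-\tau}^0|\xi^w-\xi|^2\to0$, Gronwall's lemma proves the claim for $\xi^w$. The same argument applies to $\eta^w$.

The function $f_w(\chi)=\max_{i\le n}|\chi(s_i+w-t)-\chi(s_i-t)|$ is $2$-Lipschitz on $\C$. By the hypothesis,
$$\|f_w(X_t^{\eta^w})\|_{L^2}\le\|f_w(X_t^{\xi^w})\|_{L^2}+2qr .$$
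Let $w\to0$. By \eqref{shift}, \eqref{blind} and the continuity of $y$, the first term on the right tends to $0$, and we obtain
$$\Big\|\max_{i\le n}|\Psi_{s_i}(y,x_i+rv_i)-\Psi_{s_i}(y,x_i)|\Big\|_{L^2}\le2qr.$$
Divide by $r$, let $r\to0$ and then $n\to\infty$, and use \eqref{dense}.
\end{proof}

In contrast with Remark 2.1, the validity of \eqref{free} now depends on the noise.

\begin{cor}\label{ex}
Let $g\in C^1(\R)$ have a compactly supported derivative and satisfy $g(x)=2x$ on $[-1,1]$. For $\vv>0$ consider the scalar equation
$$\d\{X(t)-g(X(t-1))\}=-\{X(t)-g(X(t-1))\}\,\d t+\vv\,\d W(t).$$
Statements $(1)$ and $(2)$ of Theorem \ref{main} hold for every $\vv$. The inequalities \eqref{free} and \eqref{w2} fail for $\vv\le1$, and hold for all sufficiently large $\vv$.
\end{cor}

\begin{proof}
Here $\tau=1$, and {\bf(B1)}, {\bf(B2)} and {\bf(A3)} hold. Choose $R$ such that $|g|\le R$ and $g'=0$ outside $[-R,R]$. The process $y=DX^\xi$ is an Ornstein--Uhlenbeck process, which gives (1). The noiseless solution satisfies $x(t)=\e^{-t}D(\xi)+g(x(t-1))$, so \eqref{coarse} holds with $t=2$, $q=\e^{-1}$ and $C=4R$. Note that
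\begin{equation}\label{OU}
y(t+1)-\e^{-1}y(t)=\vv V(t),\qquad V(t):=\int_t^{t+1}\e^{-(t+1-s)}\,\d W(s).
\end{equation}

Let $\vv\le1$, $\xi=0$ and $y_j=y(j-\frac12)$. The variables $y_1$ and $y_{j+1}-\e^{-1}y_j$, $j\ge1$, are independent centred Gaussians of variance at most $1$. Each lies in $[-\frac12,\frac12]$ with probability greater than $\frac13$. So $\max_{j\le n}|y_j|\le1$ with probability at least $3^{-n}$. On this event the points $x_n=0$, $x_{j-1}=(x_j-y_j)/2$ lie in $[-1,1]$ and form an orbit as in \eqref{J}, whence $J_n(y)\ge2^n$. Thus $\E J_n(y)^2\ge(4/3)^n$, and both inequalities fail by Theorem \ref{nec}.

Now let $\xi$ and $\vv$ be arbitrary. If $J_5(y)\neq0$, then by \eqref{J} there is $\theta\in[-1,0]$ with $|y(\theta+j)|\le2R$ for $j=1,\dots,4$. By \eqref{OU}, the vector $\mathbf V(\theta)=(V(\theta+j))_{j=1}^3$ then has length at most $7R/\vv$. Hence
\begin{equation}\label{large}
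\sup_{\xi\in\C}\E J_5(DX^\xi)^2\le(\sup|g'|)^{10}\ \P\Big(\min_{[-1,0]}|\mathbf V|\le7R/\vv\Big).
\end{equation}
The coordinates of $\mathbf V(\theta)$ are independent centred Gaussians with a fixed positive variance, and $\mathbf V$ is a.s.\ H\"older continuous of order $2/5$. If $\mathbf V$ has a zero and H\"older constant at most $H$, then $|\mathbf V|\le Hr^{2/5}$ at some point of a grid of mesh $r$. This has probability $O(r^{6/5-1})$, which tends to $0$ with $r$. So $\min|\mathbf V|>0$ a.s., and the right side of \eqref{large} tends to $0$ as $\vv\to\infty$. Statement (iii) of Theorem \ref{nec} therefore holds for large $\vv$.
\end{proof}

\paragraph{Remark 4.1.} The proof that {\bf(S)} is necessary uses the dependence on the initial law contained in \eqref{free}. We do not know whether statement (3) or (6) of Theorem \ref{main} alone implies {\bf(S)}.

\begin{thebibliography}{99}

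\bibitem{BWY} J. Bao, F.-Y. Wang, C. Yuan, Transportation cost inequalities for neutral functional stochastic equations, arXiv:1205.2184.

\bibitem{BWY3} J. Bao, F.-Y. Wang, C. Yuan, Asymptotic log-Harnack inequality and applications for stochastic systems of infinite memory, arXiv:1710.01042.

\bibitem{BWY2} J. Bao, F.-Y. Wang, C. Yuan, Ergodicity for neutral type SDEs with infinite length of memory, arXiv:1805.03431.

\bibitem{DGW} H. Djellout, A. Guillin, L. Wu, Transportation cost-information inequalities and applications to random dynamical systems and diffusions, {\it Ann. Probab.}, {\bf 32} (2004), 2702--2732.

\bibitem{E16} A. Eberle, Reflection couplings and contraction rates for diffusions, {\it Probab. Theory Related Fields}, {\bf 166} (2016), 851--886.

\bibitem{F86} H. F\"ollmer, Time reversal on Wiener space, {\it Lecture Notes in Math.} {\bf 1158}, Springer, 1986, 119--129.

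\bibitem{HM08} M. Hairer, J. C. Mattingly, Spectral gaps in Wasserstein distances and the 2D stochastic Navier--Stokes equations, {\it Ann. Probab.}, {\bf 36} (2008), 2050--2091.

\bibitem{HMS} M. Hairer, J. C. Mattingly, M. Scheutzow, Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations, {\it Probab. Theory Related Fields}, {\bf 149} (2011), 223--259.

\bibitem{HV} J. K. Hale, S. M. Verduyn Lunel, \emph{Introduction to Functional Differential Equations}, Springer, 1993.

\bibitem{HM} X. Huang, X. Ma, Coupling methods and applications on path dependent McKean--Vlasov SDEs, arXiv:2411.03104.

\bibitem{KS} A. Kulik, M. Scheutzow, Well-posedness, stability and sensitivities for stochastic delay equations: a generalized coupling approach, {\it Ann. Probab.}, {\bf 48} (2020), 3041--3076.

\bibitem{K10} K. Kuwada, Duality on gradient estimates and Wasserstein controls, {\it J. Funct. Anal.}, {\bf 258} (2010), 3758--3774.

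\bibitem{K13} K. Kuwada, Gradient estimate for Markov kernels, Wasserstein control and Hopf--Lax formula, {\it RIMS K\^oky\^uroku Bessatsu}, {\bf B43} (2013), 61--80.

\bibitem{Lu} Y. Lu, Uniform functional inequalities, Wasserstein and entropic contraction for Langevin diffusion without global dissipativity, arXiv:2612.47142.

\bibitem{Ma96} K. Marton, Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration, {\it Ann. Probab.}, {\bf 24} (1996), 857--866.

\bibitem{M23} P. Monmarch\'e, Wasserstein contraction and Poincar\'e inequalities for elliptic diffusions with high diffusivity, {\it Ann. H. Lebesgue}, {\bf 6} (2023), 941--973.

\bibitem{M26} P. Monmarch\'e, Long-time $L^p$ Wasserstein contraction for diffusion processes without global dissipativity, arXiv:2603.00773.

\bibitem{P86} G. Pisier, Probabilistic methods in the geometry of Banach spaces, {\it Lecture Notes in Math.} {\bf 1206}, Springer, 1986, 167--241.

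\bibitem{S05} M. Scheutzow, Exponential growth rates for stochastic delay differential equations, {\it Stoch. Dyn.}, {\bf 5} (2005), 163--174.

\bibitem{T96} M. Talagrand, Transportation cost for Gaussian and other product measures, {\it Geom. Funct. Anal.}, {\bf 6} (1996), 587--600.

\bibitem{Ts} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.

\bibitem{V09} C. Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

\bibitem{W13} F.-Y. Wang, Transportation-cost inequalities on path space over manifolds with boundary, arXiv:0908.2891.

\bibitem{WZ} F.-Y. Wang, T. Zhang, Talagrand inequality on free path space and application to stochastic reaction diffusion equations, arXiv:1906.07543.

\bibitem{WZ04} L. Wu, Z. Zhang, Talagrand's $T_2$-transportation inequality w.r.t. a uniform metric for diffusions, {\it Acta Math. Appl. Sin. Engl. Ser.}, {\bf 20} (2004), 357--364.

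\end{thebibliography}
\end{document}
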